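# Belief Revision under Persistent Error

Claude

*Autonomous unpublished manuscript*

A source of information can be imperfect in two ways. A careful witness makes a few mistakes and later sets each of them right. A measuring device never stops making mistakes, but it makes them rarely and at random. One would hope that a good policy of belief change copes with both.

The first kind of source is modeled by the *fair streams* of Gierasimczuk (2010, Chapter 4; see also Baltag, Gierasimczuk, & Smets, 2019). On such streams lexicographic revision is universal: with a suitable prior it identifies every countable epistemic state. We ask whether this reliability extends to the second kind of source, and whether one conservative method can serve for both.

Two lines of research come close to these questions. The first evaluates revision policies by their learning power. Kelly (1999) exhibited a conflict between memory and prediction in iterated revision. Papadamos & Gierasimczuk (2023) studied biased revision, and Baccini, Christoff, Gierasimczuk, & Verbrugge (2025) showed that minimal revision can fail on fair streams even in finite spaces. In the convergence theorems of this line, errors are absent or eventually stop.

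The second line handles unreliable data by giving up the requirement that each report be believed (Boutilier, Friedman, & Halpern, 1998). Most recently, Schwind, Everaere, & Konieczny (2026) showed that a class of improvement operators converges to the truth when the input contains enough correct information.

Here we keep the classical postulates and let the errors go on forever. Each report is false independently with probability $\eta$, as in Angluin & Laird (1988). An agent who accepts every report then cannot converge. We call her *noise-tolerant* if her long-run probability of being wrong tends to $0$ with $\eta$. This order of limits is borrowed from the theory of stochastic stability (Foster & Young, 1990). We obtain the following results.

1. Lexicographic revision is noise-tolerant exactly on the finitely identifiable states (Theorem 3.2).
2. Some AGM method is noise-tolerant on every countable state, and we determine the optimal error of AGM methods up to a factor $1+o(1)$ (Theorem 4.2).
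3. The Darwiche–Pearl postulates are compatible with noise tolerance exactly when every world has a certain kind of finite tell-tale (Theorem 4.4).
4. **No conservative method is universal for both kinds of error.** A percolation condition determines exactly the states on which a conservative method can withstand both (Theorem 5.5).

The failures are total. In each negative case the expected long-run frequency of believing the actual world is $0$, however small $\eta$ is.

## 1 Revision Methods and Erroneous Data

Let $\mathrm{Prop}$ be a countably infinite set of atoms. A *world* is a subset of $\mathrm{Prop}$, and an *epistemic state* $S$ is an at most countable set of worlds. Atoms that are constant on $S$ carry no information, so we assume that each atom is true in some world of $S$ and false in another. We write $s\triangle t$ for the set of atoms on which $s$ and $t$ differ. A set of atoms *separates* $t$ from $s$ if it meets $s\triangle t$.

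A *report* is a literal $\ell$, and $\|\ell\|$ is the set of worlds of $S$ in which it is true. Data sequences $\sigma$ and streams $\varepsilon$ consist of one report per step. We write $\varepsilon{\restriction}n$ for the first $n$ reports and $*$ for concatenation.

**Definition 1.1.** A *method* on $S$ assigns to every $\sigma$ a set $S^\sigma\subseteq S$ with a total preorder $\le^\sigma$. Its *conjecture* $L(\sigma)$ is the set of least elements. A propositional formula is *believed* if it holds throughout some nonempty initial segment. The method is

- *data-retentive* if $\ell$ is always believed after $\sigma*\ell$;
- *conservative* if, whenever $\ell$ is believed after $\sigma$, the beliefs after $\sigma$ and after $\sigma*\ell$ coincide;
- an *AGM method* if always $S^\sigma=S$ and $L(\sigma*\ell)=\min_{\le^\sigma}\|\ell\|\neq\emptyset$.

The first two properties are the weak versions in Gierasimczuk (2010), and AGM methods have both. As there, a method may depend on the whole history. We count the prior as part of the method, so our negative results hold for every prior.

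**Definition 1.2** (Darwiche & Pearl, 1997). A *DP method* is an AGM method in which every revision by $\ell$ satisfies:

- (C1) the order within $\|\ell\|$ is unchanged;
- (C2) the order within $S\setminus\|\ell\|$ is unchanged;
- (C3, C4) for $t\in\|\ell\|$ and $u\notin\|\ell\|$, each of $t<u$ and $t\le u$ is preserved.

An *error* is a report that is false in the actual world $s$.

**Definition 1.3** (Gierasimczuk, 2010). A stream is *fair* for $s$ if it contains every literal true in $s$, it contains finitely many errors, and each error is followed at some point by its negation. A method is *reliable on fair streams* if, for every $s\in S$ and every stream fair for $s$, its conjecture is eventually always $\{s\}$.

**Definition 1.4.** Let $\mu$ be a probability distribution giving positive mass to every atom, and let $0<\eta<1/2$. The *noisy stream* for $(s,\mu,\eta)$ has independent reports. Each concerns an atom drawn from $\mu$ and, independently of that atom, is an error with probability $\eta$. For a given method put
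$$a_n=\Pr\big(L(\varepsilon{\restriction}n)=\{s\}\big),\qquad \operatorname{err}(s,\mu,\eta)=\limsup_n\,(1-a_n).$$
The method is *noise-tolerant* if $\lim_{\eta\to0}\operatorname{err}(s,\mu,\eta)=0$ for all $s$ and $\mu$. It *loses $s$ under $\mu$* if $\frac1N\sum_{n<N}a_n\to0$ for every $\eta$.

The method is not told $\mu$ or $\eta$. Note that a report is false in a given world $t$ with probability
$$r(t)=\eta+(1-2\eta)\,\mu(s\triangle t)\ \ge\ \eta. \tag{1}$$
We will also use the quantity
$$\beta(\mu,\eta)=\sum_p\frac{\eta\,\mu(p)}{\eta+(1-2\eta)\mu(p)}.$$
Its terms are bounded by $\mu(p)$ and vanish with $\eta$, so $\beta(\mu,\eta)\to0$ as $\eta\to0$.

**Lemma 1.5.** *Consider the first $n$ reports of a noisy stream.*

1. *The probability that they contain an error, and that no report on a given atom $q$ follows the last error, is at most $\eta/\mu(q)$.*
2. *The probability that they contain an error, and that the atom of the last error is not reported again, is at most $\beta(\mu,\eta)$.*

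*The probability that they contain no error tends to $0$.*

*Proof.* We sum over the number $j$ of reports after the last error. The first probability is at most $\sum_j\eta(1-\mu(q))^j=\eta/\mu(q)$. The second is at most
$$\sum_p\sum_j\eta\mu(p)\big((1-\eta)(1-\mu(p))\big)^j=\sum_p\frac{\eta\mu(p)}{\eta+(1-\eta)\mu(p)}\le\beta(\mu,\eta).$$
The last is $(1-\eta)^n$. □

We fix an enumeration $s_0,s_1,\dots$ of $S$ without repetitions. Its order $\sqsubseteq$ is the prior in all our AGM constructions. For each $s$ we fix a finite set $D_s$ of atoms that separates every earlier world from $s$.

## 2 Learning without Conservatism

We first check that neither kind of error is an obstacle to learning as such. The argument is a routine combination of majority voting and identification by enumeration (Gold, 1967).

**Lemma 2.1.** *There is a map $H$ from data sequences to $S$ such that $H(\varepsilon{\restriction}n)$ is eventually always $s$, on every fair stream for $s$ and almost surely on every noisy stream for $s$.*

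*Proof.* A *reversal* is a report that contradicts the preceding report on the same atom. Let $\sigma$ have length $n$.

- If no reversal occurs after position $n/2$, let $H(\sigma)$ be the $\sqsubseteq$-first world that satisfies the latest report on every reported atom.
- Otherwise let it be the $\sqsubseteq$-first world that agrees with a strict majority of the reports on every atom reported at least $\sqrt n$ times.

If there is no such world, let $H(\sigma)=s_0$.

A fair stream has finitely many reversals, so eventually the first clause applies. Eventually all latest reports are true and all atoms of $D_s$ have been reported. From then on $H$ returns $s$.

On a noisy stream, fix an atom $p$. The positions after $n/2$ contain $\lfloor n/4\rfloor$ disjoint consecutive pairs, and each pair is $(p,\neg p)$ with probability $\mu(p)^2\eta(1-\eta)$. So the probability that the first clause applies is summable in $n$.

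At most $\sqrt n$ atoms are reported at least $\sqrt n$ times. Conditioning on the sequence of atoms and applying Hoeffding's inequality, the probability that one of them lacks a strict true majority is at most $\sqrt n\exp(-2(\frac12-\eta)^2\sqrt n)$. This is summable too. Finally, almost surely each atom of $D_s$ is reported at least $\sqrt n$ times for all large $n$. The claim follows by the Borel–Cantelli lemma. □

**Proposition 2.2.** *On every $S$ some data-retentive method is reliable on fair streams and has $\operatorname{err}(s,\mu,\eta)=\eta$.*

*Proof.* Put $H(\sigma)$ first if it satisfies the last report, and otherwise put first some world that does. Once $H$ has converged, the conjecture is wrong exactly at the errors. □

On a noisy stream, let $T\ge1$ be the least time from which $H$ always returns $s$. It is almost surely finite. For an AGM method whose orders are linear, let $b_n$ be the most plausible world after $n$ reports. Let $\kappa_n$ be the last $k\le n$ with $b_k\ne b_{k-1}$, or $0$ if there is none.

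**Lemma 2.3.** *For such a method, $\Pr(\kappa_n\le T)\to0$.*

*Proof.* The conjecture changes exactly when it is contradicted. By (1) this has conditional probability at least $\eta$ at each step. Hence $\Pr(\kappa_n\le T)\le\Pr(T>m)+(1-\eta)^{n-m}$ for $m\le n$. Let $n\to\infty$ and then $m\to\infty$. □

## 3 Lexicographic Revision

Lexicographic revision by $\ell$ moves all of $\|\ell\|$ to the front and keeps the order within both parts. Thus $t<^\sigma u$ whenever some atom of $t\triangle u$ has been reported and the most recent such report is true in $t$.

**Definition 3.1.** A world $s$ is *isolated* if some finite set of atoms separates every other world from $s$.

The states whose worlds are all isolated are those that are finitely identifiable from positive and negative data (cf. Mukouchi, 1992). The next proof reads the stream backwards, a standard device for random walks of the move-to-front type (Brown & Diaconis, 1998).

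**Theorem 3.2.** *Consider lexicographic revision with any prior. If $s$ is isolated, then $\operatorname{err}(s,\mu,\eta)=O(\eta)$. Otherwise $a_n\to0$ for all $\mu$ and $\eta$.*

*Proof.* Suppose that $F$ isolates $s$. If all atoms of $F$ have been reported since the last error, then $s$ is strictly first. By Lemma 1.5, $\operatorname{err}\le\eta\sum_{q\in F}1/\mu(q)$.

Now suppose that $s$ is not isolated, and let $q_1,q_2,\dots$ be the atoms reported. Call $k\le n$ *decisive* if some world differs from $s$ on $q_k$ and agrees with $s$ on $q_{k+1},\dots,q_n$. An error at a decisive position leaves that world ahead of $s$ at time $n$. Decisiveness depends only on the atoms. So $a_n\le\mathbb E(1-\eta)^{N_n}$, where $N_n$ is the number of decisive positions.

By reversing $q_1,\dots,q_n$, we see that $N_n$ has the same distribution as the number $N'_n$ of $k\le n$ for which some world differs from $s$ on $q_k$ and agrees with it on $q_1,\dots,q_{k-1}$. The sequence $N'_n$ is nondecreasing. If it were constant from $K$ on, any world agreeing with $s$ on $q_1,\dots,q_K$ would agree with $s$ on every $q_k$. Almost surely every atom occurs, so $s$ would be isolated. Hence $N'_n\to\infty$ almost surely, and $a_n\to0$. □

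### 3.1 Resetting

The trouble is that old errors about rarely reported atoms remain stored in the order. A small change removes them.

**Definition 3.3.** *Resetting revision* by $\ell$ puts $\|\ell\|$ first, in its current order, and the remaining worlds after it, in the order of the prior $\sqsubseteq$.

All its orders are well-orders, and it is an AGM method satisfying (C1), (C3) and (C4). With the prior fixed, each new order depends only on the previous order and the report. It ranks worlds by the time of their last refutation, and so is a variant of the best-out ordering of Benferhat, Cayrol, Dubois, Lang, & Prade (1993), with recency as priority.

**Proposition 3.4.** *Resetting revision is noise-tolerant on every $S$.*

*Proof.* Suppose that the last error concerned $p$, and that all of $D_s\cup\{p\}$ has been reported since. Take $t\neq s$. If a later report contradicts $t$, then $t$ is now behind $s$. Otherwise $t$ agrees with $s$ on $D_s\cup\{p\}$. Then $s\sqsubset t$ and the last error contradicted both worlds, so it placed $s$ before $t$. The later reports preserved this. By Lemma 1.5,
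$$\operatorname{err}(s,\mu,\eta)\le\beta(\mu,\eta)+\eta\sum_{q\in D_s}1/\mu(q).\qquad\square$$

**Summary** Under persistent noise lexicographic revision succeeds only where the truth could have been learned with certainty from sound data. Dropping (C2) restores universality.

## 4 The Cost of the Postulates

Each error sends an AGM agent to a false world, and her performance depends on how fast that world is refuted. For fixed $s$ and $\mu$ put
$$w(p)=\sup\{\mu(s\triangle t): t\in S,\ p\in s\triangle t\}\ \ge\ \mu(p).$$
Both lower bounds in this section use the following count of excursions from the truth.

**Lemma 4.1.** *Fix a method, $s$, $\mu$, $\eta$ and numbers $r_p\in(0,1]$. Suppose that the following holds whenever $L(\sigma)=\{s\}$ and $\ell$ is the error on $p$. For every $j\geq 0$, given that the stream begins with $\sigma*\ell$, with probability at least $(1-r_p)^j$ the conjecture differs from $\{s\}$ after $\sigma*\ell$ and after each of the next $j$ reports. Then, with $1/\infty=0$,*
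$$\limsup_N\frac1N\sum_{n<N}a_n\le\Big(1+\sum_p\frac{\eta\mu(p)}{r_p}\Big)^{-1}.$$

*Proof.* Let $g_j=\sum_p\eta\mu(p)(1-r_p)^j$. For $k<n$, the probability that $k$ is the last time up to $n$ at which the conjecture is $\{s\}$ is at least $a_kg_{n-k-1}$. These events are disjoint from each other and from being right at time $n$, so
$$a_n+\sum_{k<n}a_kg_{n-k-1}\le1.$$
Summing over $n<N+J$ gives $\big(\sum_{k<N}a_k\big)\big(1+\sum_{j<J}g_j\big)\le N+J$. Divide by $N$, let $N\to\infty$, and then let $J\to\infty$. □

### 4.1 AGM Methods

Put
$$c=c(s,\mu,\eta)=\sum_p\frac{\eta\,\mu(p)}{\eta+(1-2\eta)w(p)}.$$
Since $c\le\beta(\mu,\eta)$, it tends to $0$ with $\eta$. The two bounds below are therefore asymptotically equal.

**Theorem 4.2.** *Every AGM method has $\operatorname{err}(s,\mu,\eta)\ge c/(1+c)$. On every $S$ there is one AGM method with $\operatorname{err}(s,\mu,\eta)\le c$ for all $s$, $\mu$ and $\eta$.*

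*Proof.* After an error on $p$ the conjecture omits $s$ and contains some $t$ with $p\in s\triangle t$. While the reports are true in $t$, each new conjecture is the intersection of the old one with the report. It therefore still contains $t$ and omits $s$. By (1), Lemma 4.1 applies with $r_p=\eta+(1-2\eta)w(p)$, and this gives the lower bound.

For the upper bound, let $\mu_\sigma$ be the empirical distribution of the atoms in $\sigma$. We start from $\sqsubseteq$. For nonempty $\sigma$, the order $\le^\sigma$ lists, without repetitions:

1. the first world of the preceding order that satisfies the last report;
2. the world $H(\sigma)$;
3. all other worlds $t$, by decreasing $\mu_\sigma(t\triangle H(\sigma))$, with ties broken by $\sqsubseteq$.

This is a well-order, because $\mu_\sigma$ takes finitely many values. The first clause makes the method AGM.

Let $t_{k,p}$ be the $\sqsubseteq$-first world maximizing $\mu_{\varepsilon\restriction k}(s\triangle t)$ subject to $p\in s\triangle t$. Empirical distributions on a countable set converge almost surely in total variation. Hence $\mu(s\triangle t_{k,p})\to w(p)$ almost surely as $k\to\infty$.

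Suppose that $b_n\ne s$ and $\kappa_n>T$. Report $\kappa_n$ contradicted the previous conjecture. Had it been true, the second clause would have made $s$ the new conjecture. So it was an error on some $p$, and $b_n=t_{\kappa_n-1,p}$ survived the remaining $j=n-\kappa_n$ reports. Therefore
$$1-a_n\le\Pr(\kappa_n\le T)+\sum_p\sum_{j\le n-2}\eta\mu(p)\,\mathbb E\big[(1-r(t_{n-j-1,p}))^j\big].$$
The first term vanishes by Lemma 2.3. The summands are bounded by $\eta\mu(p)(1-\eta)^j$, so by dominated convergence the double sum tends to $c$. □

The optimal agent thus explains a suspicious report by a world that is as easy to refute as possible.

### 4.2 Darwiche–Pearl Methods

An AGM agent can escape from one error by means of another. Postulates (C1) and (C2) close this route, since two worlds can then change places only on a report that distinguishes them.

**Definition 4.3.** A *control set* for $s$ is a finite set $F$ of atoms such that every literal false in $s$ is true in some world that $F$ separates from $s$.

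In other words, no single false report entails, over $S$, the true description of $s$ on $F$.

**Theorem 4.4.** *The following are equivalent.*

1. *Every world of $S$ has a control set.*
2. *Some DP method is noise-tolerant on $S$.*
3. *Some AGM method has $\operatorname{err}(s,\mu,\eta)=O(\eta)$ for every $s$ and $\mu$.*

*If $s$ has no control set, there is a $\mu$ under which every DP method loses $s$.*

The theorem follows from the next two propositions.

**Proposition 4.5.** *If $s$ has no control set, then for some $\mu$ every DP method loses $s$, and every AGM method has $\operatorname{err}(s,\mu,\eta)/\eta\to\infty$ as $\eta\to0$.*

*Proof.* Enumerate the atoms as $x_1,x_2,\dots$, and put $F_0=\emptyset$. Since $F_{k-1}$ is not a control set, there is an atom $p_k$ such that every world differing from $s$ on $p_k$ agrees with $s$ on $F_{k-1}$. Such a world exists, so $p_k\notin F_{k-1}$. Put $F_k=F_{k-1}\cup\{p_k,x_k\}$ and
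$$\mu=\sum_{k\ge1}2^{-k-1}(\delta_{p_k}+\delta_{x_k}),$$
where $\delta_p$ is the point mass at $p$. Then $\mu(p_k)\ge2^{-k-1}$ and $w(p_k)\le\mu(\mathrm{Prop}\setminus F_{k-1})\le2^{1-k}$. The $p_k$ are distinct, so $\sum_p\mu(p)/w(p)=\infty$.

In a DP method, an error on $p$ puts some $t$ with $p\in s\triangle t$ strictly ahead of $s$. By (C1) and (C2) it stays ahead until an atom of $s\triangle t$ is reported. So Lemma 4.1 applies with $r_p=w(p)$, and the method loses $s$.

For AGM methods, Fatou's lemma gives $c/\eta\to\infty$, and Theorem 4.2 applies. □

**Proposition 4.6.** *If every world $s$ has a control set $F_s$, then some DP method satisfies $\operatorname{err}(s,\mu,\eta)\le\eta\sum_{q\in F_s}1/\mu(q)$ for all $s$, $\mu$ and $\eta$.*

*Proof.* We start from $\sqsubseteq$. On receiving $\ell$ after $\sigma$, we let $e=H(\sigma)$ and move a set $I$ to the front, keeping the order inside $I$ and inside its complement:

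- (a) if $\ell$ is true in $e$, then $I=\{t\in\|\ell\|:t\le^\sigma e\}$;
- (b) if $\ell$ is false in $e$ and its atom is in $F_e$, then $I=\|\ell\|$;
- (c) otherwise $I=\min_{\le^\sigma}\|\ell\|$.

In each case $I$ is a nonempty initial segment of $\|\ell\|$. Such moves preserve well-orders and satisfy the AGM condition and (C1)–(C4).

Fix $s,\mu,\eta$ and a number $m$. Consider the modified process that uses $e=s$ for all reports after the $m$-th. It coincides with the real process when $T\le m$, and $\Pr(T>m)\to0$. So it suffices to prove the bound for the modified process. All times below are later than $m$.

Write $F=F_s$, which is nonempty. Call a world *far* if $F$ separates it from $s$, and *near* otherwise. Call it *buried* if it lies strictly behind $s$ and strictly behind every far world. Let $\Lambda$ be a sequence consisting of one error on each atom of $F$. We need three observations.

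(i) *A buried world stays buried.* It is enough to see that it never belongs to $I$. In case (a) it is behind $s$. In case (b) all worlds of $I$ are far. In case (c) the set $\|\ell\|$ contains a far world, because $F$ is a control set, so its minimum is not buried.

(ii) *After a true report, the predecessors of $s$ are those of its previous predecessors that satisfy the report.* This is rule (a).

(iii) *Receiving $\Lambda$ puts all far worlds ahead of all near worlds and keeps the order of the near worlds.* Indeed, by rule (b) every far world is moved and no near world is.

Almost surely $\Lambda$ occurs as a block after time $m$. Let $\tau$ be the first time at which such a block is completed. Let $G$ consist of $F$, $D_s$ and all atoms reported up to $\tau$. A world $t\neq s$ that $G$ does not separate from $s$ is near and satisfies $s\sqsubset t$. By (C1) and (C2) it is still behind $s$ at time $\tau$, so by (iii) it is buried. By (i), from then on $G$ separates every predecessor of $s$ from $s$.

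Let $\Gamma$ list the true reports on the atoms of $G$. Given the reports up to $\tau$, this is a fixed finite sequence, and the later reports are independent with the original distribution. So almost surely $\Gamma*\Lambda$ occurs after $\tau$ and is completed at some time $\tau'$. By (ii), $s$ is first at the end of $\Gamma$. By (iii), every near world other than $s$ is buried at time $\tau'$.

From $\tau'$ on, all predecessors of $s$ are far. If $n\ge\tau'$, then the last error up to $n$ occurs at or after $\tau'$. By (ii), $s$ is first at time $n$ provided that all of $F$ has been reported since that error. Lemma 1.5 gives
$$1-a_n\le\Pr(\tau'>n)+\eta\sum_{q\in F}1/\mu(q).\qquad\square$$

**Summary** The AGM condition always leaves room for noise tolerance. The Darwiche–Pearl postulates leave room for it precisely on those states where an AGM agent can keep her error proportional to that of the source.

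## 5 Learning from Fair and Noisy Streams

We now have one AGM method that is universal for fair streams and another that is universal for noisy streams. To see whether they can be combined, we first determine what fair streams demand.

**Definition 5.1.** Let $W_\sigma(u)$ be the set of atoms whose latest report in $\sigma$ is false in $u$. A world $t$ *dominates* $u$ after $\sigma$ if $\emptyset\ne t\triangle u\subseteq W_\sigma(u)$.

Equivalently, $t$ and $u$ agree on all unreported atoms and $W_\sigma(t)\subsetneq W_\sigma(u)$. Domination is therefore a strict partial order.

**Definition 5.2.** Let $X_\eta$ be a random set containing each atom independently with probability $\eta$. Define
$$\theta_s(\eta)=\Pr\big(s\triangle t\text{ is a finite subset of }X_\eta\text{ for some }t\in S\setminus\{s\}\big).$$

On a noisy stream, the latest reports on distinct atoms are errors independently. So $W_{\varepsilon\restriction n}(s)$ has the distribution of $X_\eta\cap M_n$, where $M_n$ is the set of atoms reported so far and is independent of $X_\eta$. Almost surely the finite sets $M_n$ increase to $\mathrm{Prop}$. Hence, whatever $\mu$ is,
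$$\Pr(s\text{ is dominated after }\varepsilon{\restriction}n)\ \text{ increases to }\ \theta_s(\eta). \tag{2}$$

**Proposition 5.3.** *If a conservative method is reliable on fair streams, then $\limsup_n a_n\le1-\theta_s(\eta)$ for all $s$, $\mu$ and $\eta$.*

*Proof.* By (2) it suffices to show that $L(\sigma)\neq\{s\}$ whenever some $t$ dominates $s$ after $\sigma$. Suppose otherwise. Continue $\sigma$ by listing the literals true in $t$ whose atoms lie outside $s\triangle t$. There are infinitely many of them, because $s\triangle t$ is finite.

The resulting stream is fair for $t$. All its errors lie in $\sigma$, and every atom has a final report that is true in $t$. For atoms of $s\triangle t$ this report is in $\sigma$, and for the others it is in the continuation.

But each report of the continuation is also true in $s$. By induction it is already believed when it arrives, so conservatism keeps the beliefs unchanged. The conjecture therefore never becomes $\{t\}$ after $\sigma$. Contradiction. □

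We next show that this is essentially the only obstruction.

**Proposition 5.4.** *On every $S$ some AGM method is reliable on fair streams and satisfies*
$$\operatorname{err}(s,\mu,\eta)\le\theta_s(\eta)+\beta(\mu,\eta)\quad\text{for all }s,\mu,\eta.$$

*Proof.* Let $\preceq^\sigma$ be the well-order obtained from $\sqsubseteq$ by lexicographic revision along $\sigma$. It extends domination. Let $C_\sigma$ consist of $H(\sigma)$ and the worlds that dominate it after $\sigma$. We start from $\sqsubseteq$. For nonempty $\sigma$, the order $\le^\sigma$ lists:

1. the first world $b_\sigma$ of the preceding order that satisfies the last report;
2. the worlds of $C_\sigma\setminus\{b_\sigma\}$, ordered by $\preceq^\sigma$;
3. all other worlds, ordered by $\preceq^\sigma$.

This is a well-order, and the method is AGM.

*Each order extends domination.* For the empty sequence there is nothing to prove. Assume the claim for $\sigma$, and let $b=b_{\sigma*\ell}$. Suppose that $t$ dominates $b$ after $\sigma*\ell$. Since $b$ satisfies $\ell$, the atom of $\ell$ is not in $t\triangle b$. So $t$ satisfies $\ell$ and already dominates $b$ after $\sigma$. Then $t<^\sigma b$, contrary to the choice of $b$. Thus $b$ is undominated. By transitivity, $C_{\sigma*\ell}$ contains every dominator of each of its members. Hence no world is dominated from a later block, and within the blocks $\preceq^{\sigma*\ell}$ respects domination.

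*Fair streams.* Take a stream fair for $s$. Choose $m\ge1$ such that, at all times from $m$ on, $H$ returns $s$ and all latest reports are true. From then on $C_\sigma=\{s\}$ and no errors occur. If $b_m=s$, this conjecture is kept forever.

Suppose that $b_m=t\ne s$. Some atom of $s\triangle t$ is still unreported at time $m$, for otherwise $s$ would dominate $t$. That atom is reported later, so $t$ is eventually contradicted. The first report that contradicts $t$ makes $s$ the conjecture, and it is then kept forever.

*Noisy streams.* Suppose that $b_n\neq s$ and $k=\kappa_n>T$. Report $k$ contradicts $b_{k-1}$, and reports $k,\dots,n$ are all true in $b_k=b_n$. There are two cases.

Case 1: report $k$ is true. Then it is satisfied by $s\in C_{\varepsilon\restriction(k-1)}$, so $b_k$ also lies in this set. Hence $b_k$ dominates $s$ at time $k-1$. Since reports $k,\dots,n$ are true in $b_k$, it still dominates $s$ at time $n$. By (2) this case has probability at most $\theta_s(\eta)$.

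Case 2: report $k$ is an error on some $p$. Then $p\in s\triangle b_k$, and $b_k$ survives $j=n-k$ further reports. By (1) this case has probability at most
$$\sum_p\sum_j\eta\mu(p)\big(1-\eta-(1-2\eta)\mu(p)\big)^j=\beta(\mu,\eta).$$

Lemma 2.3 completes the proof. □

**Theorem 5.5.** *The following are equivalent.*

1. *For every $s\in S$ there is an $\eta\in(0,1/2)$ with $\theta_s(\eta)<1$.*
2. *Some AGM method on $S$ is both reliable on fair streams and noise-tolerant.*
3. *Some conservative method on $S$ is both reliable on fair streams and noise-tolerant.*

*If the first condition fails at $s$, then every conservative method that is reliable on fair streams has $a_n\to0$ at $s$, for all $\mu$ and $\eta$.*

*Proof.* The second condition implies the third because AGM methods are conservative. Proposition 5.3 gives the last statement, and hence shows that the third condition implies the first.

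Assume that $\theta_s(\eta_0)<1$. We use the familiar argument by independent copies (cf. Bollobás & Thomason, 1987). The event defining $\theta_s$ is closed under supersets, so $\theta_s$ is nondecreasing. The union of $k$ independent copies of $X_{\eta_0/k}$ is distributed as $X_{\eta'}$ for some $\eta'\le\eta_0$. If the event fails for the union, it fails for each copy. Therefore
$$0<1-\theta_s(\eta_0)\le\big(1-\theta_s(\eta_0/k)\big)^k\quad\text{for all }k\geq 1.$$
It follows that $\theta_s(\eta)\to0$ as $\eta\to0$. So under the first condition the method of Proposition 5.4 is noise-tolerant. □

**Corollary 5.6.** *Partition $\mathrm{Prop}$ into nonempty finite blocks $B_1,B_2,\dots$ of nondecreasing sizes, and let $S=\{\emptyset,B_1,B_2,\dots\}$. Some conservative method on $S$ is both reliable on fair streams and noise-tolerant if and only if $|B_n|=\Omega(\log n)$. In particular, no conservative method is universal for both kinds of stream.*

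*Proof.* We have $\theta_{B_n}(\eta)=\eta^{|B_n|}<1$ and $\theta_\emptyset(\eta)=1-\prod_n(1-\eta^{|B_n|})$. So the condition of Theorem 5.5 says that $\sum_n\eta^{|B_n|}<\infty$ for some $\eta$.

If $|B_n|=\Omega(\log n)$, this holds for small $\eta$. Conversely, a convergent series with nonincreasing terms satisfies $n\eta^{|B_n|}\to0$, so eventually $|B_n|\ge\log n/\log(1/\eta)$. For the last claim take singleton blocks. □

**Proposition 5.7.** *Neither of the conditions in Theorems 4.4 and 5.5 implies the other.*

*Proof.* With $|B_n|=n$, the state above satisfies the condition of Theorem 5.5. But $\emptyset$ has no control set, since such a set would have to meet every block.

In the state consisting of all finite sets of atoms, any single atom forms a control set for every world. But every singleton is a difference $s\triangle t$, so $\theta_s(\eta)=1$ for all $s$ and $\eta$. □

**Summary** Fair streams oblige a conservative agent to respect uncorrected reports, however old they are. Under persistent noise some of these reports are false. She can meet both demands exactly when, at a small enough error rate, there is a positive chance that the uncorrected errors do not add up to a rival world.

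## 6 Conclusions and Perspectives

We have compared the ability to recover from corrected errors with the ability to live with rare errors. Lexicographic revision has the first on every countable state, and resetting revision has the second. A data-retentive method can have both, but in general a conservative method cannot. On sound data, the conflict between conservatism and learning power observed by Gierasimczuk (2010) spares conditioning and lexicographic revision. With two kinds of error it reaches every method that keeps its beliefs when they are confirmed.

Two questions remain open. We have not characterized the states on which a single DP method withstands both kinds of error. The conditions of Theorems 4.4 and 5.5 are both necessary, but we do not know whether together they suffice. Also, the methods constructed in Sections 4 and 5 consult the history through $H$. It would be interesting to know whether history-independent methods attain the same bounds.
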